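\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\rr{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\def\LB{\underline{B}}
\DeclareMathOperator{\artanh}{artanh}

\title{The price of decentralization\\in multi-pursuer single-evader games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pursuers that know nothing about each other are compared with an optimally coordinated team, in planar games with simple motion and point capture. The pursuers are $\nu$ times as fast as the evader. For every $\nu>1$ and any number of pursuers, in the plane, a convex region or a simple polygon, a decentralized radial strategy is shown to capture within an explicit factor $K(\nu)$ of the optimal cooperative time; for instance, $K(2)<1.084$. As $\nu\to\infty$, this factor is $1+1/(6\nu^2)+O(\nu^{-3})$, and with three or more pursuers no deterministic decentralized strategy improves the coefficient $1/6$. In any polygon with a hole, the best factor is instead $1+1/\nu+O(\nu^{-2})$. For the classical parallel strategy in the plane, the worst factor over all teams is exactly $\nu/\sqrt{\nu^2-1}$ when $\nu\ge\sqrt2$. For equal speeds in the plane, the known three-pursuer factor $2$ fails for large teams: the worst case over all team sizes lies between $\sqrt6$ and $\sqrt3+\pi/3$.
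\end{abstract}

\begin{keywords}
pursuit-evasion games, decentralized control, cooperative control, differential games.
\end{keywords}

\section{Introduction}\label{sec:intro}

Capturing one evader with several pursuers in minimum time is a classical problem in differential games \cite{isaacs,petrosyan}. Even for simple motion in the plane, no general explicit solution is available for three or more pursuers \cite{switching}. The literature offers open-loop solutions \cite{vonmoll}, cooperative feedback laws \cite{zhou,switching}, and decentralized laws in which each pursuer reacts only to the evader. The best known of the latter is the parallel strategy \cite{petrosyan,pshenichnyi,kopparty}. Since cooperation requires sensing or communication among the pursuers, a designer needs to know how much time it can save.

Casini and Garulli \cite{cg20,cg22} answered this question for the parallel strategy, with three pursuers in the plane that are exactly as fast as the evader. They proved that the capture time is at most twice the cooperative optimum, and that the factor is tight. Larger teams and polygonal environments were left open in \cite{cg20}. Moreover, a result on one strategy does not tell how much of the loss is due to that strategy and how much to the lack of information.

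This paper studies the loss of the \emph{best} decentralized strategy. Let $\Pi_m(\Omega,\nu)$ be the smallest worst-case ratio between the decentralized and the optimal cooperative capture time, for $m$ pursuers with speed ratio $\nu$ in a planar environment $\Omega$. The main result is that, for every $m\ge3$, as $\nu\to\infty$,
\begin{equation}\label{eq:main}
\Pi_m(\Omega,\nu)=
\begin{cases}
1+\dfrac1{6\nu^2}+O(\nu^{-3}) & \text{if $\Omega$ is the plane, a convex region or a simple polygon,}\\[3mm]
1+\dfrac1{\nu}+O(\nu^{-2}) & \text{if $\Omega$ is a polygon with at least one hole.}
\end{cases}
\end{equation}
The first error term is uniform in $m$ and $\Omega$; the second depends only on $\Omega$. Thus, to leading order, the value of cooperation depends neither on the size of the team nor on the shape of the environment, but only on the presence of a hole. The upper bounds behind \eqref{eq:main} are explicit and hold for every $\nu>1$. In particular, they provide a strategy with a guaranteed approximation ratio for the cooperative minimum-time problem itself.

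The parallel strategy does not attain \eqref{eq:main}. For $\nu\ge\sqrt2$, its worst ratio over all planar teams is shown to be exactly $\nu/\sqrt{\nu^2-1}$, so that for large $\nu$ it loses three times as much as necessary. For equal speeds in the plane, on the other hand, it is the best decentralized strategy. In that case its worst ratio over all team sizes is shown to lie between $\sqrt6\approx2.45$ and $\sqrt3+\pi/3\approx2.78$.

The strategy attaining the first line of \eqref{eq:main} keeps each pursuer between its own starting point and the evader. This is the radial strategy of the lion and man problem \cite{littlewood,alonso}. Breakwell \cite{breakwell} found that radial motion, with the evader free to reverse its sense of rotation, is part of optimal play for one faster lion in a disk. The strategy was used in simple polygons in \cite{isler}, and the use of CAT(0) geometry in pursuit is taken from \cite{abg}. The contribution here is the comparison with an arbitrary cooperative team, together with matching lower bounds for all decentralized strategies.

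Section~\ref{sec:game} states the problem and Section~\ref{sec:dec} analyzes the two decentralized strategies. Section~\ref{sec:lb} recalls a lower bound on the capture time. The main results are proved in Section~\ref{sec:comp}, with one lemma deferred to the appendix. Section~\ref{sec:ex} gives numerical values and Section~\ref{sec:concl} lists what remains open.

\section{Pursuit-evasion game}\label{sec:game}

\subsection{Notation}
The Euclidean norm and inner product are written $\|x\|$ and $x\cdot y$, and $u^\perp$ is the rotation of $u\in\rr^2$ by a right angle. A \emph{polygon} is a compact connected region bounded by finitely many disjoint simple closed polygonal curves. It is \emph{simple} if there is one such curve, and it has \emph{holes} otherwise. The length of a shortest path from $x$ to $y$ within the environment is $d(x,y)$.

\subsection{Problem formulation}
An evader $E$ and $m$ pursuers $P_1,\dots,P_m$ move in $\Omega\subseteq\rr^2$. Capture occurs when $P_i(t)=E(t)$ for some $i$.

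\begin{assumption}
$\Omega$ is a closed convex set with nonempty interior, possibly $\rr^2$, or a polygon.
\end{assumption}
\begin{assumption}
The admissible trajectories are the $1$-Lipschitz curves in $\Omega$ for the evader, and the $\nu$-Lipschitz curves in $\Omega$ for the pursuers, where $\nu\ge1$.
\end{assumption}

We write $e=\dot E$ and $z_i=P_i-E$. A \emph{game} is a choice of initial positions with $z_i(0)\neq0$ for all $i$. A pursuit strategy $\cS$ is a deterministic map from evader trajectories to pursuer trajectories which is \emph{nonanticipative}: if two evader trajectories agree on $[0,t]$, so do the responses. As in \cite{cg20}, the pursuers may thus use the current velocity of the evader. The game length $M_\cS$ is the supremum of the capture time over all evader trajectories.

A \emph{cooperative} strategy may depend on all the initial positions, and $M_\cC$ is the infimum of $M_\cS$ over such strategies. A \emph{decentralized} strategy is a nonanticipative rule, used by every pursuer, which computes $P_i(\cdot)$ from $P_i(0)$ and $E(\cdot)$ alone. The rule may depend on $\Omega$, $\nu$ and $m$, may use unlimited memory, and need not be continuous. The \emph{price of decentralization} is
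\begin{equation}\label{eq:price}
\Pi_m(\Omega,\nu)=\inf_{\cS\text{ decentralized}}\ \sup\ \frac{M_\cS}{M_\cC}\ ,
\end{equation}
where the supremum is over all games in $\Omega$ with $m$ pursuers and $M_\cC<\infty$.

The following consequence of $\nu\ge1$ is used repeatedly. If $P_i$ captures at a time $t'\le t$, then
\begin{equation}\label{eq:reach}
d(P_i(0),E(t))\le\nu t'+(t-t')\le\nu t\ .
\end{equation}

\section{Decentralized pursuit strategies}\label{sec:dec}

\subsection{The parallel strategy}
Let $\Omega=\rr^2$ and $u_i=z_i(0)/\|z_i(0)\|$. The parallel strategy, or $\cD$-strategy, is
\begin{equation}\label{eq:D}
\dot P_i=e-g_i(e)\,u_i\ ,\qquad g_i(e)=e\cdot u_i+\sqrt{\nu^2-(e\cdot u_i^\perp)^2}\ .
\end{equation}
For $\nu=1$ and $\|e\|=1$, it is the strategy considered in \cite{cg20}. The direction of $z_i$ is constant and its length decreases at the rate $g_i(e)\ge0$. Hence the evader is still free at time $L$ if and only if
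\begin{equation}\label{eq:free}
\int_0^L g_i(e(t))\,dt<\|z_i(0)\|\ ,\qquad i=1,\dots,m\ .
\end{equation}

\begin{lemma}\label{lem:unit}
If \eqref{eq:free} holds for some evader trajectory, it holds for one with $\|e\|=1$.
\end{lemma}
\begin{proof}
Write $e(t)$ as the midpoint of two unit vectors $e_\pm(t)$, chosen measurably. Use $e_+(2t)$ on $[0,L/2]$ and $e_-(2t-L)$ on $[L/2,L]$. Since $g_i$ is concave on the unit disk, none of the integrals increases.
\end{proof}

\subsection{The radial strategy}
Let $\nu>1$ and let $\Omega$ be convex or a simple polygon. Then $(\Omega,d)$ is a CAT(0) space \cite{bh,abg}. This means that shortest paths are unique, and that two points on the sides of a geodesic triangle are no farther apart than the corresponding points of the Euclidean triangle with the same side lengths.

Consider one pursuer $P$ and set $q(t)=d(P(0),E(t))$, so that $|\dot q|\le1$. In the radial strategy, or $\cR$-strategy, $P(t)$ is the point at distance $p(t)$ from $P(0)$ on the shortest path from $P(0)$ to $E(t)$, where
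\begin{equation}\label{eq:R}
\dot p=\sqrt{\nu^2-\sigma^2(1-\dot q^2)}\ ,\qquad \sigma=p/q\ ,\qquad p(0)=0\ .
\end{equation}
For $0\le p\le q$ the right-hand side is locally Lipschitz in $p$. So \eqref{eq:R} has a unique solution until $p=q$, that is, until capture, and this solution is nonanticipative.

\begin{lemma}\label{lem:R}
The $\cR$-strategy respects the speed limit $\nu$. Moreover, up to capture,
\begin{equation}\label{eq:inv}
p(t)\,q(t)\,\artanh\frac{p(t)}{\nu q(t)}\ \ge\ \nu t^2\ .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta$ denote increments between two times $t$ and $t'$. Let $\theta$ be the angle corresponding to $P(0)$ in the Euclidean triangle with the same side lengths as $P(0),E(t),E(t')$. Then
\begin{align*}
(\Delta q)^2+2q(t)q(t')(1-\cos\theta)&=d(E(t),E(t'))^2\le(\Delta t)^2\ ,\\
(\Delta p)^2+2p(t)p(t')(1-\cos\theta)&\ge d(P(t),P(t'))^2\ .
\end{align*}
Therefore $d(P(t),P(t'))^2\le(\Delta p)^2+\sigma(t)\sigma(t')\left((\Delta t)^2-(\Delta q)^2\right)$. So $P$ is Lipschitz, and almost everywhere its squared speed is at most $\dot p^2+\sigma^2(1-\dot q^2)=\nu^2$.

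Next, by \eqref{eq:R},
$$
\frac{d(pq)}{dt}\,\frac{d\sigma}{dt}=(\dot p+\sigma\dot q)(\dot p-\sigma\dot q)=\nu^2-\sigma^2\ ,
$$
and both factors are positive because $\dot p>\sigma|\dot q|$. With $\varphi=\artanh(\sigma/\nu)$, this reads $\frac{d(pq)}{dt}\,\dot\varphi=\nu$. Both $pq$ and $\varphi$ vanish at time $0$, so the Cauchy--Schwarz inequality gives $pq\,\varphi\ge\big(\int_0^t\sqrt\nu\,\big)^2=\nu t^2$.
\end{proof}

Define
\begin{equation}\label{eq:K}
K(\nu)=1+\frac{\nu-1/\tau}{\nu-1}\ ,\qquad\text{where $\tau>0$ solves }\ \tau\tanh\tau=\nu^{-2}\ .
\end{equation}
From $\tau\tanh\tau=\tau^2-\tau^4/3+O(\tau^6)$ one gets $1/\tau=\nu-1/(6\nu)+O(\nu^{-3})$, and hence
\begin{equation}\label{eq:Kexp}
K(\nu)=1+\frac1{6\nu^2}+O(\nu^{-3})\qquad\text{as }\nu\to\infty\ .
\end{equation}
Since $K(\nu)-1=\big(1-\sqrt{(\tanh\tau)/\tau}\,\big)/(1-1/\nu)$, the function $K$ is larger than $1$ and decreasing.

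The next theorem compares a radial pursuer with one that knows the whole evader trajectory in advance.

\begin{theorem}\label{th:single}
Let $\nu>1$, let $\Omega$ be convex or a simple polygon, and let $P$ play the $\cR$-strategy. If $d(P(0),E(t))\le\nu t$ for some $t$, then capture occurs by time $K(\nu)\,t$.
\end{theorem}
\begin{proof}
Since $q(0)>0$, there is $t_0\in(0,t]$ with $q(t_0)=\nu t_0$. Assume that the evader is free at time $t_0$, and let $\lambda=p(t_0)/t_0$. By \eqref{eq:inv}, $\lambda\artanh(\lambda/\nu^2)\ge1$. The left-hand side is increasing in $\lambda$ and equals $1$ at $\lambda=1/\tau$. Hence
$$
q(t_0)-p(t_0)\le(\nu-1/\tau)\,t_0\ .
$$
Until capture, $\dot p\ge\sqrt{\nu^2-1+\dot q^2}\ge\nu-1+\dot q$, where the second inequality follows from $2(\nu-1)(1-\dot q)\ge0$. So $q-p$ decreases at a rate of at least $\nu-1$, and it vanishes by time $K(\nu)\,t_0$.
\end{proof}

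\section{Lower bound on capture time}\label{sec:lb}

Let $\LB$ be the infimum of the times $t\ge0$ such that
\begin{equation}\label{eq:cover}
d(E(0),x)\le t\quad\Longrightarrow\quad\min_i d(P_i(0),x)\le\nu t\qquad\text{for all }x\in\Omega\ .
\end{equation}
If $\LB$ is finite, then \eqref{eq:cover} holds at $t=\LB$, by passing to the limit from above for each fixed $x$. The following open-loop bound is standard; see, e.g., \cite{isaacs,vonmoll} for the underlying construction.

\begin{theorem}\label{th:LB}
In every game, $M_\cC\ge\LB$.
\end{theorem}
\begin{proof}
For $t<\LB$, take a point $x$ violating \eqref{eq:cover}. The evader goes to $x$ and waits there. By \eqref{eq:reach}, it is free at time $t$, whatever the pursuers do.
\end{proof}

\section{Cooperative vs decentralized pursuit strategies}\label{sec:comp}

\subsection{Upper bounds}

\begin{theorem}\label{th:upper}
For any number of pursuers, the following bounds hold.
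\begin{enumerate}
\item If $\nu>1$ and $\Omega$ is convex or a simple polygon, then $M_\cR\le K(\nu)\,\LB\le K(\nu)\,M_\cC$.
\item If $\nu>1$ and $\Omega=\rr^2$, then $M_\cD\le\frac{\nu}{\sqrt{\nu^2-1}}\,\LB\le\frac{\nu}{\sqrt{\nu^2-1}}\,M_\cC$.
\item If $\nu\ge1$ and $\Omega=\rr^2$, then $M_\cD\le(\sqrt3+\pi/3)\,\LB\le(\sqrt3+\pi/3)\,M_\cC$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:LB}, only the bounds in terms of $\LB$ need a proof, and we may assume $\LB<\infty$. Along any evader trajectory, \eqref{eq:cover} gives a pursuer with $d(P_i(0),E(\LB))\le\nu\LB$. Item 1) then follows from Theorem~\ref{th:single}.

For the other items, put $E(0)=0$ and let \eqref{eq:free} hold. By Lemma~\ref{lem:unit}, we may take $\|e\|=1$. Define
$$
Z=\Big\{\int_0^L\alpha(t)\,e(t)\,dt\ :\ \alpha\text{ measurable},\ 0\le\alpha\le1\Big\}\ .
$$
This convex set contains $0$ and $E(L)$, and is symmetric about $E(L)/2$. Its width in a unit direction $u$ is $w(u)=\int_0^L|e\cdot u|\,dt$. By Cauchy's formula, its perimeter is $2L$.

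The function
$$
\widehat g_i(y)=y\cdot u_i+\sqrt{(\nu^2-1)\|y\|^2+(y\cdot u_i)^2}
$$
is nonnegative and sublinear, and agrees with $g_i$ on unit vectors. So \eqref{eq:free} gives $\widehat g_i(y)<\|P_i(0)\|$ for all $y\in Z$ and all $i$. Isolating the square root and squaring yields $\|y-P_i(0)\|>\nu\|y\|$. By \eqref{eq:cover}, no point of $Z$ has norm $\LB$. Thus $Z$ lies in the open disk of radius $\LB$ about $0$.

In particular $\|E(L)\|<\LB$, and so $\|P_i(0)-E(L)\|\le\nu\LB$ for some $i$. For this pursuer, \eqref{eq:free} and Minkowski's inequality give
\begin{equation}\label{eq:key}
\nu\LB\ \ge\ \|P_i(0)\|-E(L)\cdot u_i\ >\ \int_0^L\sqrt{\nu^2-1+(e\cdot u_i)^2}\,dt\ \ge\ \sqrt{(\nu^2-1)L^2+w(u_i)^2}\ .
\end{equation}
Dropping $w(u_i)$ proves item 2).

For item 3), we may assume $L\ge\LB$. Then \eqref{eq:key} gives $w(u_i)<\LB$. Hence the translate $Z-E(L)/2=(Z-Z)/2$ lies in the set $\{y:\|y\|\le\LB,\ |y\cdot u_i|\le\LB/2\}$, whose perimeter is $2(\sqrt3+\pi/3)\LB$. The perimeter of convex sets is monotone under inclusion, so $L\le(\sqrt3+\pi/3)\LB$.
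\end{proof}

\begin{remark}
The same proof covers pursuers with different speeds $\nu_i\ge\nu$, if $\nu_i$ is used for $P_i$ in \eqref{eq:cover}, because the three factors are nonincreasing in the speed. The proof of item 1) is valid in every CAT(0) space, and hence in convex sets of any dimension.
\end{remark}

\subsection{Asymptotic optimality of the radial strategy}

A lower bound on \eqref{eq:price} requires a good cooperative strategy, and an evader that delays every decentralized one. These are supplied by the next two lemmas.

\begin{lemma}\label{lem:triangle}
Let $\nu>1$ and $\Omega=\rr^2$. Let $E(0)$ lie in the triangle formed by three pursuers. If the triangle has longest side $l$ and is contained in a disk of radius $\rho$, then
$$
M_\cC\le\max\Big\{\frac\rho\nu\ ,\ \frac{l}{2\sqrt{\nu^2-1}}\Big\}\ .
$$
\end{lemma}
\begin{proof}
Let $G$ be the center of the disk and $t^*=\rho/\nu$. The pursuers follow $P_i(t)=G+(1-t/t^*)(P_i(0)-G)$. The triangle shrinks to a point, so there is a first time $t\le t^*$ at which the evader lies on a side. This side has length at most $(1-t/t^*)\,l$. If the evader is still free, the two pursuers at its endpoints start the $\cD$-strategy. Their vectors $u_i$ are opposite, so by \eqref{eq:D} the sum of their distances from the evader decreases at a rate of at least $2\sqrt{\nu^2-1}$. Capture occurs by time $t+(1-t/t^*)\,l/(2\sqrt{\nu^2-1})$, which is a convex combination of the two stated values.
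\end{proof}

\begin{lemma}\label{lem:evader}
There are absolute constants $\nu_0$ and $C$ with the following property. Let $\nu\ge\nu_0$, let $\Omega$ contain the disk of radius $4\nu$ about the origin, and let $\cS$ be any decentralized strategy. Then there exist
\begin{itemize}
\item an evader trajectory starting at $(3,0)$ and resting from time $1$ at a point $(s,0)$, with $2\le s\le4$,
\item numbers $\beta\in[\nu,\nu+2]$ and $a_+,a_-\in[\beta-17/\nu,\,\beta]$,
\end{itemize}
such that pursuers playing $\cS$ from $(0,a_+)$ and $(0,-a_-)$ do not capture during $[0,\beta/\nu]$, and $\bar a=(a_++a_-)/2$ satisfies
\begin{equation}\label{eq:third}
\bar a^2+s^2\le\beta^2-\frac13+\frac C\nu\ .
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in the appendix.
\end{proof}

\begin{theorem}\label{th:main}
Let $m\ge3$ and let $\Omega$ be convex or a simple polygon. Then, as $\nu\to\infty$,
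$$
\Pi_m(\Omega,\nu)=1+\frac1{6\nu^2}+O(\nu^{-3})\ ,
$$
uniformly in $m$ and $\Omega$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{th:upper} and \eqref{eq:Kexp}.

For the lower bound, let $\nu$ exceed a sufficiently large absolute constant and let $\cS$ be decentralized. Rescaling length and time by the same factor does not change speeds or ratios of capture times. So we may assume that $\Omega$ contains the disk of radius $4\nu$ about the origin. Apply Lemma~\ref{lem:evader} and consider the game
$$
E(0)=(3,0)\ ,\quad P_1(0)=(0,a_+)\ ,\quad P_2(0)=(0,-a_-)\ ,\quad P_3(0)=(s+\beta+1/\nu,\,0)\ .
$$
Any further pursuers start at distance larger than $\beta$ from $(s,0)$. By Lemma~\ref{lem:evader} and \eqref{eq:reach}, $M_\cS\ge\beta/\nu$.

The evader starts inside the triangle formed by $P_1,P_2,P_3$. Let $G=\big(s+2/\nu,\,(a_+-a_-)/2\big)$. By \eqref{eq:third},
\begin{align*}
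\|G-P_1(0)\|^2=\|G-P_2(0)\|^2&=\bar a^2+(s+2/\nu)^2\le\beta^2-1/3+O(\nu^{-1})\ ,\\
\|G-P_3(0)\|^2&=(\beta-1/\nu)^2+O(\nu^{-2})\le\beta^2-2+O(\nu^{-2})\ .
\end{align*}
So the triangle lies in a disk of radius $\rho$, where $\rho^2=\beta^2-1/3+C'/\nu$ and $C'>0$ is absolute. One side has length $2\bar a=2\nu+O(1)$ and the other two have length $\sqrt2\,\nu+O(1)$. Hence $l=2\bar a$. Using \eqref{eq:third}, $s\ge2$ and $\beta^2\le3\nu^2$,
$$
\frac{l^2}{4(\nu^2-1)}\le\frac{\beta^2-4}{\nu^2-1}\le\frac{\beta^2-1}{\nu^2}\le\frac{\rho^2}{\nu^2}\ .
$$
The strategy of Lemma~\ref{lem:triangle} therefore captures by time $\rho/\nu$. It is admissible in $\Omega$, because the three pursuers cannot leave the disk of radius $4\nu$ in that time. Consequently,
$$
\frac{M_\cS}{M_\cC}\ge\frac\beta\rho=1+\frac1{6\nu^2}+O(\nu^{-3})\ .
$$
\end{proof}

\subsection{Environments with holes}

\begin{theorem}\label{th:holes}
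Let $m\ge3$ and let $\Omega$ be a polygon with at least one hole. Then $\Pi_m(\Omega,\nu)\le\nu/(\nu-1)$ for all $\nu>1$. Moreover, as $\nu\to\infty$,
$$
\Pi_m(\Omega,\nu)=1+\frac1\nu+O(\nu^{-2})\ ,
$$
with an error term depending only on $\Omega$.
\end{theorem}
\begin{proof}
Let each pursuer go to $E(0)$ by a shortest path and then follow the trail of the evader at full speed. With $d_0=\min_i d(P_i(0),E(0))$, capture occurs by time $d_0/(\nu-1)$. Taking $x=E(0)$ in \eqref{eq:cover} gives $\LB\ge d_0/\nu$. This proves the upper bound.

For the lower bound, let $\Gamma$ be a shortest noncontractible closed curve in $\Omega$, and let $2D$ be its length. This curve is polygonal. Place $E(0)$ in the interior of one of its edges, away from the vertices of $\Omega$. Choose $\ell\in(0,D)$ so that $U=\{x\in\Omega:\|x-E(0)\|\le\ell\}$ is convex and the arc of $\Gamma$ of length $2\ell$ centered at $E(0)$ is a segment. Let $Q$ be the point halfway around $\Gamma$ from $E(0)$. For large $\nu$, set
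$$
\eta=\frac D{\nu^2}\ ,\qquad r=\frac{D-\eta}{\nu+1}\ ,\qquad t_1=\frac{2r}\nu\ .
$$
Let $x_+$ and $x_-$ be the points of $\Gamma$ at arc length $r$ from $E(0)$.

Fix a decentralized strategy $\cS$, and let the evader wait until time $t_1$. A pursuer starting at distance less than $\eta$ from $Q$ is then at a point $Y$ with $d(Q,Y)<2r+\eta$. We claim that
\begin{equation}\label{eq:side}
\max\{d(Y,x_+),\,d(Y,x_-)\}>\nu r=D-\eta-r\ .
\end{equation}
Suppose not. The points $Q,x_+,x_-$ cut $\Gamma$ into arcs of lengths $D-r$, $2r$ and $D-r$. Join $Y$ to these three points by shortest paths. Each arc forms a loop with the two paths to its endpoints. The lengths of the loops are at most
$$
2r+2\nu r<2D\qquad\text{or}\qquad(D-r)+\nu r+d(Q,Y)<2D\ .
$$
So all three loops are contractible. Then so is $\Gamma$, a contradiction which proves \eqref{eq:side}.

This pursuer has not captured by time $t_1$, since otherwise $d(Y,x_\pm)\le3r\le\nu r$. If the evader now runs to a point $x_\pm$ attaining the maximum in \eqref{eq:side}, the pursuer cannot capture by time $t_1+r$. Among $2m-1$ distinct starting points near $Q$, there are $m$ for which the same sign works. For this team,
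$$
M_\cS\ge t_1+r=\frac{D-\eta}\nu\cdot\frac{\nu+2}{\nu+1}=\frac D\nu\Big(1+\frac1\nu+O(\nu^{-2})\Big)\ .
$$

A cooperative team sends two pursuers to $Q$ and then around $\Gamma$ in opposite directions. At time $t_2=(D-\ell+\eta)/\nu$ they occupy the endpoints of the segment centered at $E(0)$. Every point within Euclidean distance $2D/\nu$ of $E(0)$ is within $\nu t_3$ of one of them, where $t_3=\nu^{-1}\sqrt{\ell^2+4D^2/\nu^2}$. For large $\nu$, one has $t_2+K(\nu)t_3\le2D/\nu<\ell$. Thus the new configuration, regarded as a game in $\rr^2$, has $\LB\le t_3$. The two pursuers play the $\cR$-strategy of that game, and capture within a further time $K(\nu)t_3$. They stay in the convex set $U$, because the evader does. Hence
$$
M_\cC\le t_2+K(\nu)\,t_3=\frac D\nu\big(1+O(\nu^{-2})\big)\ ,
$$
and the result follows.
\end{proof}

\subsection{Large teams playing the parallel strategy}

In this subsection, $\Omega=\rr^2$ and $E(0)=0$. Suppose that the evader moves at unit speed and is back at the origin at time $L$. By \eqref{eq:free}, the starting points from which the $\cD$-strategy captures by time $L$ form the set
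\begin{equation}\label{eq:F}
F=\Big\{\lambda u\ :\ \|u\|=1,\ \ 0\le\lambda\le\int_0^L\sqrt{\nu^2-(e\cdot u^\perp)^2}\,dt\Big\}\ .
\end{equation}

\begin{lemma}\label{lem:dense}
Suppose that $F$ contains no disk of radius larger than $\rho$. Then, for every $\eps>0$ and all sufficiently large $m$, there is a game with $M_\cD\ge L$ and $M_\cC\le\rho/\nu+4\eps$.
\end{lemma}
\begin{proof}
Take the nodes of a square grid of mesh $\eps$ lying within $\rho/\nu+3\eps$ of the origin. To each node assign a pursuer which starts outside $F$, within distance $\rho+\nu\eps$ of the node. Place any further pursuers outside $F$. Then $M_\cD\ge L$. A cooperative team occupies all the nodes at time $\rho/\nu+\eps$. The resulting configuration has $\LB\le\eps$, so item 3) of Theorem~\ref{th:upper} gives capture within a further time $3\eps$.
\end{proof}

\begin{theorem}\label{th:gamma}
Let $\nu\ge\sqrt2$. The supremum of $M_\cD/M_\cC$ over all games in $\rr^2$, with any number of pursuers, equals $\nu/\sqrt{\nu^2-1}$.
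\end{theorem}
\begin{proof}
The upper bound is in Theorem~\ref{th:upper}. Let the evader run along the horizontal axis for time $1/2$ and then back, so that $L=1$. In polar coordinates $(\lambda,\theta)$, the set $F$ is given by $\lambda^2\le\nu^2-\sin^2\theta$. Since $\nu^2\ge2$, its points satisfy
$$
\lambda^2\sin^2\theta\le(\nu^2-\sin^2\theta)\sin^2\theta\le\nu^2-1\ .
$$
So $F$ lies in a strip of width $2\sqrt{\nu^2-1}$. Apply Lemma~\ref{lem:dense} with $\rho=\sqrt{\nu^2-1}$ and let $\eps\to0$.
\end{proof}

The last result concerns the setting of \cite{cg20}, with more pursuers.

\begin{theorem}\label{th:equal}
Let $\nu=1$. For every $m\ge3$, the $\cD$-strategy attains the infimum defining $\Pi_m(\rr^2,1)$. Moreover,
$$
\sqrt6\ \le\ \liminf_{m\to\infty}\Pi_m(\rr^2,1)\ \le\ \sup_{m\ge3}\Pi_m(\rr^2,1)\ \le\ \sqrt3+\frac\pi3\ .
$$
\end{theorem}
\begin{proof}
Let $\cS$ be a decentralized strategy with a finite worst-case ratio. Suppose that, at some time $t$ before $P_1$ captures, $z_1(t)$ is not a positive multiple of $z_1(0)$. Then there is a unit vector $v$ with $v\cdot z_1(0)>0>v\cdot z_1(t)$. Start two pursuers at $R(-\eps v\pm v^\perp)$, and any others close to them. For small $\eps>0$ the evader is strictly inside the convex hull of the team, so $M_\cC<\infty$ \cite{pshenichnyi}. If $R\eps>2t$, the added pursuers satisfy $v\cdot z_i<0$ throughout $[0,t]$. From time $t$, the evader escapes forever by running along $v$. This contradicts the finiteness of the ratio.

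So, under $\cS$, the direction of each $z_i$ is constant until capture. The speed limit then implies that $\|z_i\|$ decreases at a rate of at most $g_i(e)$. Hence $M_\cS\ge M_\cD$ in every game. This proves the first assertion, and the upper bound follows from Theorem~\ref{th:upper}.

For the lower bound, let $a=(2,0)$ and $b=(1,\sqrt{15})/4$. The evader makes the displacements $a/2,-a/2,b/2,-b/2$. Then $L=3$, and $F$ is given by $\lambda\le|a\cdot u|+|b\cdot u|$. Let $\rho=\sqrt6/2$. By Lemma~\ref{lem:dense}, it suffices to show that every $x\in\rr^2$ is within distance $\rho$ of a point not interior to $F$.

The four points $\pm Q_1,\pm Q_2$, with $Q_1=(0,\sqrt{15})/4$ and $Q_2=(15,-\sqrt{15})/8$, lie on the boundary of $F$. The Voronoi cell of the origin with respect to them is the parallelogram with vertices $\pm V_1,\pm V_2$, where
$$
V_1=\frac{a+b}2=\frac{(9,\sqrt{15})}8\ ,\qquad V_2=\frac{a-b}2=\frac{(7,-\sqrt{15})}8\ .
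$$
Let $G=(3/4,0)$. The distances from $Q_2$ to $G,V_1,V_2$ are $\rho,\rho,1$. The distances from $Q_1$ to $G,V_1,-V_2,-G$ are $\rho,\rho,1,\rho$. The triangle and the quadrilateral with these vertices, together with their negatives, cover the cell. This settles the case of $x$ in the cell.

If $x$ is outside the cell and $\|x\|\le\rho$, one of the four points is closer to $x$ than the origin is. Finally, $F$ lies in the disk of radius $\|a+b\|=2\rho$ about the origin, which settles the case $\|x\|>\rho$. Since $L/\rho=\sqrt6$, the proof is complete.
\end{proof}

\section{Examples}\label{sec:ex}

Table~\ref{tab} evaluates the upper bounds for a few speed ratios. Consider pursuers twice as fast as the evader, in a simple polygon. If they all play the $\cR$-strategy, the worst-case capture time exceeds the cooperative optimum by less than $8.4\%$, for any team size and any initial positions. In the plane, the corresponding figure for the $\cD$-strategy is about $15.5\%$, and it cannot be lowered by Theorem~\ref{th:gamma}. For large $\nu$, one has $\nu/\sqrt{\nu^2-1}=1+1/(2\nu^2)+O(\nu^{-4})$, so the ratio of the two losses tends to $3$.

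\begin{table}[htb]
\caption{Upper bounds on the ratio to $M_\cC$, rounded up}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
strategy and environment & $\nu=1.5$ & $\nu=2$ & $\nu=3$ & $\nu=5$\\ \hline
radial, convex region or simple polygon & 1.224 & 1.084 & 1.028 & 1.009\\ \hline
parallel, plane & 1.342 & 1.155 & 1.061 & 1.021\\ \hline
trail following, any polygon & 3 & 2 & 1.5 & 1.25\\ \hline
\end{tabular}
\end{table}

The first row also estimates the value of the cooperative game, since $\LB\le M_\cC\le K(\nu)\LB$ in those environments. For $\nu=5$, the geometric quantity $\LB$ determines $M_\cC$ to within $1\%$.

\section{Conclusions}\label{sec:concl}

For three or more pursuers, the price of decentralization has been determined to leading order as the speed ratio grows. Its excess over $1$ is $1/(6\nu^2)$ in convex regions and simple polygons, and $1/\nu$ in polygons with holes. In the first case, three pursuers already realize the full leading-order benefit of cooperation, and the radial strategy gives up no more than that.

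The upper bounds hold for every $\nu>1$, whereas the matching lower bounds for arbitrary decentralized strategies are asymptotic. The exact price at a fixed $\nu>1$ has not been found. For equal speeds in the plane, the gap between $\sqrt6$ and $\sqrt3+\pi/3$ also remains open. Randomized strategies and games with several evaders have not been treated.

\appendix[Proof of Lemma~\ref{lem:evader}]

The evader zigzags against the average of many test pursuers, and two of them are selected afterwards. Throughout, $\nu\ge17$ and all implied constants are absolute.

Let $N=\lceil\nu^2\rceil$. Consider $2N$ test pursuers playing $\cS$, starting at the points $(0,\pm a)$ with $a=\nu+j/N$, $j=1,\dots,N$. Since $\cS$ is decentralized, each of them moves in the same way in any team to which it belongs. The evader moves on the horizontal axis, $E(t)=(\xi(t),0)$, with $\xi(0)=3$. For a test pursuer with horizontal coordinate $y(t)$, define
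$$
\mu(t)=\xi(t)-\frac{y(t)}t\ ,\qquad t>0\ .
$$
Averages over the test pursuers are denoted by $\langle\cdot\rangle$, and $\bar\mu=\langle\mu\rangle$.

\emph{Step 1: the evader trajectory.}
Let $t_k=k/N$. Set $\dot\xi=1$ on $[0,t_1]$. On $[t_k,t_{k+1}]$, $1\le k<N$, set $\dot\xi=1$ if $\bar\mu(t_k)\ge0$, and $\dot\xi=-1$ otherwise. This recursion is well defined because $\cS$ is nonanticipative. From time $1$, the evader rests at $(s,0)$, where $s=\xi(1)\in[2,4]$.

For $k\ge1$, the choice of the sign gives
$$
\int_{t_k}^{t_{k+1}}\dot\xi\,\dot{\bar\mu}\,dt\le|\bar\mu(t_{k+1})|-|\bar\mu(t_k)|\ .
$$
Since $y(0)=0$ and $|\dot y|\le\nu$, one has $|\dot{\bar\mu}|\le1+2\nu/t$. Also, $0\le t^2-t_k^2\le2t/N$ on $[t_k,t_{k+1}]$, for all $k\ge0$. Replacing $t^2$ by $t_k^2$ on each interval and summing by parts,
\begin{equation}\label{eq:zigzag}
\int_0^1t^2\,\dot\xi\,\dot{\bar\mu}\,dt\le\sum_{k=1}^{N-1}t_k^2\big(|\bar\mu(t_{k+1})|-|\bar\mu(t_k)|\big)+\frac{1+4\nu}N\le\big\langle|\mu(1)|\big\rangle+\frac5\nu\ .
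\end{equation}

\emph{Step 2: a reduction.}
It suffices to find $\beta,a_+,a_-$ with the stated ranges and no capture on $[0,\beta/\nu]$, such that
\begin{equation}\label{eq:goal}
\beta-\bar a\ge\frac{s^2+1/3}{2\nu}-O(\nu^{-2})\ .
\end{equation}
Indeed, $\beta\ge\nu$ and $0\le\beta-\bar a\le17/\nu$ imply $\bar a^2\le\beta^2-2\nu(\beta-\bar a)+O(\nu^{-2})$, and \eqref{eq:third} follows. By \eqref{eq:reach}, a pursuer starting at $(0,\pm\beta)$ cannot capture by time $\beta/\nu$. So the choice $a_\pm=\beta$ is always available.

For a test pursuer starting at $(0,\pm a)$, let $T\in(1,\infty]$ be the first time it meets the evader, and let $\delta=\nu T-a\ge0$. Suppose that some test pursuer has $\delta>17/\nu$. Select it, take $\beta=a+17/\nu$, and use the value $\beta$ on the opposite side. Then $\beta-\bar a=17/(2\nu)$, and \eqref{eq:goal} holds because $s^2+1/3<17$. From now on, assume $\delta\le17/\nu$ for all test pursuers. In particular, $T\le1+2/\nu$.

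\emph{Step 3: the average delay.}
A test pursuer covers the vertical distance $a$ by time $T$. Hence $a\le\int_0^T\sqrt{\nu^2-\dot y^2}\,dt$, and so
\begin{equation}\label{eq:delta}
\delta\ge\frac1{2\nu}\int_0^T\dot y^2\,dt\ .
\end{equation}
On $(0,1]$, the following identities hold:
$$
\dot y^2=\frac d{dt}\frac{y^2}t+\Big(\dot y-\frac yt\Big)^2\ ,\qquad \dot y-\frac yt=t\,(\dot\xi-\dot\mu)\ .
$$
Moreover, $y^2/t\to0$ as $t\to0$, $\dot\xi^2=1$, and $y(1)^2=(s-\mu(1))^2\ge s^2-8|\mu(1)|$. Therefore
$$
\int_0^1\dot y^2\,dt\ge s^2-8|\mu(1)|+\frac13-2\int_0^1t^2\,\dot\xi\,\dot\mu\,dt\ .
$$
Between times $1$ and $T$, the coordinate $y$ changes by $s-y(1)=\mu(1)$. So
$$
\int_1^T\dot y^2\,dt\ge\frac{\mu(1)^2}{T-1}\ge\frac\nu2\,\mu(1)^2\ .
$$
Add the last two inequalities, average, and use \eqref{eq:zigzag}:
$$
\Big\langle\int_0^T\dot y^2\,dt\Big\rangle\ge s^2+\frac13-\frac{10}\nu+\Big\langle\frac\nu2\,\mu(1)^2-10|\mu(1)|\Big\rangle\ge s^2+\frac13-\frac{60}\nu\ .
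$$
By \eqref{eq:delta},
\begin{equation}\label{eq:avg}
\langle\delta\rangle\ge\frac{s^2+1/3}{2\nu}-\frac{30}{\nu^2}\ .
\end{equation}

\emph{Step 4: selection of two pursuers.}
Associate with each test pursuer the interval $[a,a+\delta)$. If $\beta$ lies in this interval, that pursuer does not capture during $[0,\beta/\nu]$. All the intervals are contained in $[\nu,\,\nu+1+17/\nu]$, and their lengths sum to $2N\langle\delta\rangle$. Hence some $\beta$ in this range belongs to $n_+$ intervals of upper pursuers and $n_-$ intervals of lower pursuers, with
$$
n_++n_-\ge\frac{2N\langle\delta\rangle}{1+17/\nu}\ .
$$
On each side, let $a_\pm$ be the smallest left endpoint among these intervals, or $\beta$ if there are none. Then $a_\pm\in[\beta-17/\nu,\,\beta]$. The left endpoints on one side are at least $1/N$ apart, so $\beta-a_\pm\ge(n_\pm-1)/N$. Since $\langle\delta\rangle\le17/\nu$,
$$
\beta-\bar a\ge\frac{\langle\delta\rangle}{1+17/\nu}-\frac1N\ge\langle\delta\rangle-O(\nu^{-2})\ .
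$$
Together with \eqref{eq:avg}, this proves \eqref{eq:goal}. \hfill$\blacksquare$

\end{document}
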